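# Optimal Scaling Laws in Streaming Regression via Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

On hard least-squares problems, one-pass stochastic gradient descent (SGD) is statistically suboptimal. Multiple passes repair this, but require storing the whole dataset. We determine how much of the data has to be stored. Consider SGD that reads $N$ samples once, keeps at most $B$ of them in a replay buffer, and evaluates $L\ge N$ gradients. Under power-law capacity and source conditions with exponents $a>1$ and $1<b\le a+1$, we show that the best worst-case excess risk over all replay policies is

$$\widetilde\Theta\Big(N^{(1-b)/b}+L^{(1-b)/a}+(NB^{a-1})^{(1-b)/a}\Big).$$

Uniform sampling from a first-in-first-out buffer attains this rate. The lower bound allows arbitrary data-dependent rules for retention, sampling and stable stepsizes, and its last term persists under unlimited computation. When $a>b$, a buffer of size $N^{(a-b)/(b(a-1))}$ is therefore necessary and sufficient, up to logarithmic factors, for replay to reach the minimax rate in one pass.

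## 1 Introduction

Reusing data can change the exponent of a scaling law. Consider linear regression in which the $j$-th covariance eigenvalue is of order $j^{-a}$ and the target has energy of order $j^{-b}$ in the corresponding direction. When $a>b>1$, the excess risks of tuned SGD with $N$ samples and at most $L$ steps are, up to logarithmic factors,

$$\text{one pass: } N^{(1-b)/a},\qquad\qquad \text{multiple passes: } N^{(1-b)/b}+L^{(1-b)/a}$$

(Pillaud-Vivien et al., 2018; Lin et al., 2024; Lin, Wu and Bartlett, 2025). The second rate is minimax optimal once $L\ge N^{a/b}$. Its analysis assumes that every sample remains available throughout training.

A streaming learner can reuse only what it has kept. The standard mechanism is a small buffer, known as *experience replay* in reinforcement learning (Lin, 1992; Mnih et al., 2015) and as *data echoing* in supervised learning (Choi et al., 2019). The buffer size, the number of updates per sample and the sampling rule all matter in practice (Schaul et al., 2016; Fedus et al., 2020).

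Existing theory explains two benefits of a buffer. It reduces optimization error without harming the $N^{-1/2}$ statistical rate (Agarwal et al., 2020), and it decorrelates Markovian data (Nagaraj et al., 2020; Nakul et al., 2026). These results leave open whether a small buffer can improve the exponent in $N$, how large it must be, and whether a better sampling rule can substitute for memory.

**Contributions.** We answer these questions for least squares, up to logarithmic factors.

First, uniform replay from a first-in-first-out (FIFO) buffer satisfies a ridge-type risk bound for all $N$ samples (Theorem 1). The buffer only has to exceed the effective dimension explored during the lifetime of one sample. The key idea comes from Lin, Wu and Bartlett (2025): reused data act like fresh data while the effective dimension explored is below the sample size. We apply it to the moving contents of the buffer.

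Second, no replay policy does better, even one that knows the target and has unlimited computation (Theorem 2). The proof rests on a deterministic inequality for arbitrarily long sequences of gradient steps on nearly orthogonal samples.

Together these results give the scaling law in the abstract (Corollary 3). For $(a,b)=(2,1.5)$, storing about $N^{1/3}$ samples improves the rate from $N^{-1/4}$ to the optimal $N^{-1/3}$, and a polynomially smaller buffer does not.

**Notation.** We use $\lesssim,\gtrsim,\eqsim$ to hide constant factors, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ to also hide powers of $\log N$. Logarithms are in base 2. For a positive semidefinite operator $M$, let $\|v\|_M^2=\langle v,Mv\rangle$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $j$-th coordinate of $v$ is $v[j]$.

## 2 Setup

Let $(x_i,y_i)_{i=1}^N$ be i.i.d. copies of $(x,y)$, where $x$ lies in a separable Hilbert space and $\mathbb Ey^2<\infty$. Write $f^*(x)=\mathbb E[y\mid x]$ and $\Sigma=\mathbb E[xx^\top]$. The excess risk, approximation error and effective dimension are

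$$\mathcal E(w)=\mathbb E\big(\langle w,x\rangle-f^*(x)\big)^2,\qquad \mathcal A(\lambda)=\inf_u\big\{\mathcal E(u)+\lambda\|u\|^2\big\},\qquad \mathcal D(\lambda)=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big).$$

The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\tau_m=\sum_{j>m}\lambda_j$.

**Replay algorithms.** Fix a stability margin $\nu\in(0,1]$. A *replay algorithm with budget $(N,B,L)$* starts with an empty buffer and the iterate $0$. When a sample arrives, the algorithm may insert it and may permanently discard stored samples, keeping at most $B$.

After each arrival it takes any finite number of steps. A step chooses a point $w$ in the convex hull of the earlier iterates and produces

$$w+\sum_{i\in\text{buffer}}\gamma_i\big(y_i-\langle x_i,w\rangle\big)x_i,\qquad\text{where } \gamma_i\ge0 \text{ and } \sum_i\gamma_ix_ix_i^\top\preceq(2-\nu)I. \tag{1}$$

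At most $L$ nonzero stepsizes are used in total, and $L=\infty$ is allowed. The output is any point in the convex hull of the iterates.

All choices may depend on the data. The class includes reservoir and prioritized replay, data echoing, minibatches, clipped or normalized steps, weight decay and iterate averaging. The constraint in (1) is the usual stability condition for a gradient step. Momentum and preconditioning are not included.

**FIFO replay.** Our upper bound concerns one such algorithm. It has a replay ratio $K\in\mathbb N$, an initial stepsize $\gamma$ and $S$ stages.

Stage $s$ reads the next $n=\lfloor N/S\rfloor$ samples, renumbered $1,\dots,n$. It uses the stepsize $\gamma^{(s)}=2^{1-s}\gamma$ and takes $T=K(n-B+1)$ steps. At step $t=0,\dots,T-1$, the buffer is $W_t=\{\lfloor t/K\rfloor+1,\dots,\lfloor t/K\rfloor+B\}$ and

$$w_{t+1}=w_t+\gamma^{(s)}\big(y_{i_t}-\langle x_{i_t},w_t\rangle\big)x_{i_t},\qquad i_t\sim\operatorname{unif}(W_t)\text{ independently}. \tag{FIFO}$$

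The stage starts at $w_0=w^{(s-1)}$, with $w^{(0)}=0$, and returns $w^{(s)}=T^{-1}\sum_{t<T}w_t$. The final output is $w^{(S)}$. At most $KN$ gradients are evaluated.

**Risk decomposition.** Let $\theta^{(s)}$ be the output of stage $s$ when the labels of that stage are replaced by $f^*(x_i)$, keeping the same starting point, features and indices. The update is affine in the labels, so $\theta^{(s)}$ is the conditional mean of $w^{(s)}$. Hence

$$\mathbb E\,\mathcal E(w^{(s)})=\underbrace{\mathbb E\,\mathcal E(\theta^{(s)})}_{\text{Bias}}+\underbrace{\mathbb E\|w^{(s)}-\theta^{(s)}\|_\Sigma^2}_{\text{Variance}}. \tag{2}$$

## 3 Main results

We first bound the risk of FIFO replay for a general spectrum, then bound what any replay algorithm can learn.

**Assumption 1.** The data distribution satisfies the following.

- **A. Bounded features.** $\|x\|\le1$ almost surely.
- **B. Bounded noise variance.** $\operatorname{Var}(y\mid x)\le\sigma^2$ almost surely.
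- **C. Approximability.** $\inf_w\mathcal E(w)=0$. The infimum need not be attained.

The buffer requirement involves a regularized version of the statistical condition number of Jain et al. (2018). Let $\mathcal R(\mu)$ be the smallest $R$ such that

$$\mathbb E\big[\|x\|^2_{(\Sigma+\mu I)^{-1}}\,xx^\top\big]\preceq R\,\Sigma. \tag{3}$$

Taking the trace against $(\Sigma+\mu I)^{-1}$ and using Jensen's inequality gives $\mathcal D\le\mathcal R$. Conversely, if $\mathbb E\langle v,x\rangle^4\le\kappa\|v\|_\Sigma^4$ for all $v$, then $\mathcal R\le\kappa\mathcal D$ by Cauchy–Schwarz. We also have $\mathcal R\lesssim\mathcal D$ for kernels with uniformly bounded eigenfunctions.

**Theorem 1 (Error bound for FIFO replay).** *There are absolute constants $C_1,C_2$ for which the following holds under Assumption 1. Let $S\ge1+\log(KN)$, $\gamma\le1/(100S)$ and $B\le N/(4S)$. Suppose that either $B=K=1$ or*

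$$B\ge C_1S^3\max\Big\{1,\ \mathcal R\Big(\frac1{\gamma KB}\Big)\Big\}. \tag{4}$$

*Then, with $\lambda=1/(\gamma KN)$,*

$$\mathbb E\,\mathcal E(w^{(S)})\le2\mathcal A(2S\lambda)+C_2S^4\,\frac{\sigma^2\mathcal D(\lambda)}N.$$

The proof is in Appendix A.2.

**Comparison with Lin, Wu and Bartlett (2025).** Their analysis requires the stored dataset to exceed the effective dimension at the scale of the entire run, which here is $1/(\gamma KN)$. Condition (4) involves only the coarser scale $1/(\gamma KB)$. The risk is still governed by the finer scale and by all $N$ samples.

**The role of the spectral tail.** Suppose $\mathcal R\lesssim\mathcal D$. Since $\mathcal D(\mu)\le m+\tau_m/\mu$, condition (4) holds if $B\gtrsim S^3m$ and $\gamma K\lesssim1/(S^3\tau_m)$ for some $m\ge1$, with suitable constants. A buffer of size about $m$ therefore reaches eigenvalues of size about $\tau_m/N$. The next theorem shows that this is the limit.

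**Theorem 2 (Lower bound for all replay algorithms).** *There is an absolute constant $C_3$ for which the following holds. Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be a finite or infinite sequence with sum at most $1/2$. Fix indices $0\le m<k$ and $\beta>0$, and let $N\ge2$ and $B\le N$.*

*There is a noiseless distribution satisfying Assumption 1, with $\Sigma=\operatorname{diag}(\lambda_j)$, $\mathcal R\le6\mathcal D$ and $f^*(x)=\beta x[k]/\sqrt{\lambda_k}$, such that*

$$\mathcal E(w)\ge\beta^2/4=\mathcal E(0)/4$$

*simultaneously for the outputs $w$ of all replay algorithms with budget $(N,B,L)$, in each of the following cases.*

1. *With probability at least $1-1/N$, if $\tau_m\ge C_3B(\log N)^3\lambda_{m+1}$ and $N\le\nu\tau_m/(400\lambda_k)$. Here $L$ is arbitrary.*
2. *Almost surely, if $L\le\nu\tau_m/(8\lambda_k)$.*

The proof is in Appendix D.2.

**Adaptive policies.** The event in part 1 depends only on the features. On this event the bound holds for every legal sequence of choices, including choices made with knowledge of the target and of future samples. For policies that ignore the labels, the bound extends to the expected risk under any conditionally centered noise, by linearity and Jensen's inequality.

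**Finite dimension.** Take $\lambda_1=\cdots=\lambda_{d-1}=\kappa\lambda_d$, $m=0$ and $k=d$. If $B\le(d-1)/(C_3\log^3N)$, then replay needs $N\gtrsim\nu d\kappa$ samples, as SGD does without a buffer. Sharan et al. (2019) conjecture that subquadratic memory forces a polynomial dependence on the condition number. Theorem 2 proves the analogous statement for replay algorithms, but says nothing about general algorithms.

### 3.1 Scaling laws for replay

Fix $a>1$, $1<b\le a+1$ and $C_0\ge1$. Let $\mathcal P(a,b)$ consist of the distributions that satisfy Assumption 1 with $\sigma=1$ and

$$\mathcal R(\lambda)\le C_0\lambda^{-1/a},\qquad\mathcal A(\lambda)\le C_0\lambda^{(b-1)/a}\qquad\text{for all }\lambda>0.$$

For $b<a+1$ and large enough $C_0$, these conditions hold in the power-law model of Section 1 whenever $\mathcal R\lesssim\mathcal D$.

**Corollary 3 (Scaling law for replay).** *For sufficiently large $N$ and $1\le B\le N\le L\le\infty$,*

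$$\inf_{\hat w}\ \sup_{P\in\mathcal P(a,b)}\mathbb E\,\mathcal E(\hat w)=\widetilde\Theta\bigg(\underbrace{\frac1{N^{(b-1)/b}}}_{\text{data}}+\underbrace{\frac1{L^{(b-1)/a}}}_{\text{compute}}+\underbrace{\frac1{(NB^{a-1})^{(b-1)/a}}}_{\text{memory}}\bigg).$$

*The infimum is over replay algorithms with budget $(N,B,L)$ that do not know $P$, and FIFO replay attains the rate. The hidden factors depend only on $(a,b,C_0,\nu)$ and $\log N$.*

The proof is in Appendix A.3. The following consequences hold up to logarithmic factors.

**Critical buffer size.** When $a>b$, replay attains the minimax rate $N^{(1-b)/b}$ if and only if

$$L\gtrsim N^{a/b}\qquad\text{and}\qquad B\gtrsim N^{\frac{a-b}{b(a-1)}}.$$

This buffer is polynomially smaller than $N^{1/b}$, the number of directions that have to be learned. The compute requirement is the same as for multi-pass SGD on the stored dataset.

**Critical replay ratio.** The compute and memory terms balance at $L/N=B^{a-1}$. Below this ratio, additional memory does not improve the rate. Above it, additional computation does not.

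**Optimality of uniform sampling.** Prioritization, reservoir sampling and other retention rules cannot improve any of the three exponents over this class.

## 4 Proof Overview

**Upper bound.** Lin, Wu and Bartlett (2025) split a multi-pass iterate into a conditional mean and a fluctuation. They control it by replacing the population covariance with the empirical one, up to a ridge term set by the total stepsize.

A buffer of $B$ samples permits this replacement only at the large ridge level $\mu=1/(\gamma KB)$. Applied to the whole iterate, it would cost $\mu\|w_t\|^2$ and erase the benefit of the long stream. We apply it instead to the displacement $w_t-w_{t-KB}$.

The earlier iterate $w_{t-KB}$ is independent of the current buffer. Moreover, $\mu\|w_t-w_{t-KB}\|^2$ is bounded in expectation by the losses of that earlier iterate on two consecutive buffers. It follows that the time-averaged population loss exceeds the buffer loss by a factor of at most $1+O(1/S)$ (Lemma 4). The label noise of each stage is small in Euclidean norm (Lemma 6), and the next stage converts this into a small risk.

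**Lower bound.** Learning direction $k$ requires a parameter with squared norm of order $\beta^2/\lambda_k$. We construct a design in which a sample occupies either the first $m$ coordinates or the remaining ones. Any $2B$ samples of the second kind are nearly orthogonal.

If they were exactly orthogonal, repeating them could not increase the squared norm by more than a constant times $\sum_iy_i^2/\|x_i\|^2$. The difficulty is that small overlaps might accumulate over an unbounded number of steps. We rule this out by measuring time through the energy the steps dissipate, and applying a Rademacher–Menshov chaining argument on that time scale (Lemma 7). Each arrival then contributes $O(\beta^2/(\nu\tau_m))$ to the squared norm on average.

## 5 Related Works

**Data reuse in least squares.** The limitation of one-pass SGD on hard problems appears in Dieuleveut and Bach (2016), and Lin et al. (2024) give sharp scaling laws. Lin and Rosasco (2017), Pillaud-Vivien et al. (2018) and Lin, Wu and Bartlett (2025) analyze multiple passes. These works treat the endpoints $B=1$ and $B=N$ of Corollary 3. Momentum and preconditioning are other ways to reach small eigenvalues (Ma and Belkin, 2017; Jain et al., 2018), and they lie outside our model.

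**Replay, echoing and block methods.** Wang et al. (2017) and Agarwal et al. (2020) study repeated use of a minibatch in convex optimization, with guarantees that do not exploit spectral decay. Nagaraj et al. (2020) and Nakul et al. (2026) use buffers to reduce the effect of mixing times. The latter note that optimal sampling from a buffer has received little study.

The closest precedent for the tail sum $\tau_m$ is the sketch-and-project analysis of Dereziński and Rebrova (2024), in which exact projections onto independent blocks remove the leading eigenvalues from the convergence rate. Goldshlager et al. (2025) analyze regularized block solves for inconsistent systems. Theorem 1 treats single-sample steps, overlapping buffers and targets of infinite norm, and has the optimal noise term. We know of no earlier lower bound covering all replay policies.

**Techniques.** Inequality (5) is classical in online regression (Cesa-Bianchi et al., 1996). Chaining stages through their conditional means is the localization method of Feldman et al. (2020). Comparison with a delayed iterate is standard for Markovian data (Bhandari et al., 2018). Bounds on displacement in terms of lost norm have been studied for products of projections by Kirchheim et al. (2009). Lemma 7 gives such a bound with an absolute constant, under near orthogonality.

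## 6 Conclusion

We have determined, up to logarithmic factors, how data, computation and buffer size jointly limit SGD with replay in least squares. A short FIFO buffer recovers the full statistical benefit of multiple passes, and no replay policy can make it polynomially shorter.

The lower bound is a worst-case statement over designs, and it concerns stable gradient steps and convex averaging. It is not an information-theoretic bound on memory. The corresponding law for methods with momentum remains open, as do the extensions to Markovian streams and temporal-difference targets.

# Appendix

## A Preliminary

### A.1 A one-step inequality

Let $\|x\|\le1$, $\gamma\in(0,1]$ and $w'=w+\gamma(y-\langle x,w\rangle)x$. For every $u$,

$$\|w'-u\|^2+\gamma(1-\gamma)\big(y-\langle x,w\rangle\big)^2\le\|w-u\|^2+\gamma\big(y-\langle x,u\rangle\big)^2. \tag{5}$$

Indeed, put $r=y-\langle x,w\rangle$ and $\rho=y-\langle x,u\rangle$. Then $\|w'-u\|^2-\|w-u\|^2\le2\gamma r(\rho-r)+\gamma^2r^2$, and $2r\rho\le r^2+\rho^2$.

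Under the hypotheses of Theorem 1, we write

$$\delta=\frac1{100S},\qquad\mu=\frac1{\gamma KB},\qquad R=\max\{1,\mathcal R(\mu)\},\qquad\Sigma_\mu=\Sigma+\mu I.$$

Since $n-B+1\ge N/S-B\ge3N/(4S)$, we have

$$T\ge KB,\qquad T\ge\frac{KN}{2S},\qquad\gamma^{(s)}KB\mu\le1,\qquad\gamma^{(S)}K\le\frac1N. \tag{6}$$

### A.2 Proof of Theorem 1

Apply Lemma 4 to the first stage and optimize over $u$. By (6),

$$\mathbb E\,\mathcal E(\theta^{(1)})\le(1+30\delta)\,\mathcal A(2S\lambda).$$

For $s\ge2$, apply Lemma 4 with $u=\theta^{(s-1)}$ and bound $\mathbb E\|w^{(s-1)}-u\|^2$ by Lemma 6. Since $\gamma^{(s-1)}K/(\gamma^{(s)}T)\le4S/N$, there is an absolute constant $C$ such that

$$\mathbb E\,\mathcal E(\theta^{(s)})\le(1+30\delta)\Big[\mathbb E\,\mathcal E(\theta^{(s-1)})+CS^3\frac{\sigma^2\mathcal D(\lambda)}N\Big].$$

Iterating and using $(1+30\delta)^S\le2$ bounds the bias in (2) at $s=S$ by the claimed expression. Since $\Sigma\preceq I$, Lemma 6 and (6) bound the variance at $s=S$ by $CS^2\sigma^2\mathcal D(\lambda)/N$. ∎

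### A.3 Proof of Corollary 3

**The upper bound.** Set

$$h=\min\{N^{a/b},L,NB^{a-1}\},\qquad S=\lceil(a+1)\log N\rceil+1,\qquad B'=\min\{B,\lfloor N/(4S)\rfloor\},$$

$$K=\Big\lfloor\min\big\{h/N,\ (B')^{a-1}(C_0C_1S^3)^{-a}\big\}\Big\rfloor.$$

Note that $B'=\widetilde\Theta(B)$. If $K\ge1$, run FIFO replay with buffer size $B'$, ratio $K$ and $\gamma=1/(100S)$. Condition (4) holds because $C_0C_1S^3(KB')^{1/a}\le B'$, and the run uses at most $KN\le L$ gradients.

If $K=0$, then $h/N=\widetilde O(1)$. In this case use buffer size and ratio equal to one, with $\gamma=\min\{1,h/N\}/(100S)$.

In both cases $\lambda=\widetilde\Theta(1/h)$, so Theorem 1 gives risk $\widetilde O(h^{(1-b)/a}+h^{1/a}/N)$. The second term is at most $N^{(1-b)/b}$.

**The lower bound.** Take $\lambda_j=c_0j^{-a}$. Since $\mathcal D(\lambda)\le\int_0^\infty(1+\lambda t^a/c_0)^{-1}dt$, a small constant $c_0$ ensures $\tau_0\le1/2$ and $6\mathcal D(\lambda)\le\lambda^{-1/a}$.

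A target supported on the first $k$ coordinates satisfies $\mathcal A(\lambda)\le\mathcal E(0)\min\{1,\lambda/\lambda_k\}$. As $(b-1)/a\le1$, it meets the source condition whenever $\mathcal E(0)\le\lambda_k^{(b-1)/a}$.

*Memory term.* We have $\tau_m\eqsim m^{1-a}$ and $\tau_m/\lambda_{m+1}\gtrsim m$. Choose $m\eqsim B\log^3N$ large enough for part 1 of Theorem 2. Let $k$ be the smallest index above $m$ with $\lambda_k\le\nu\tau_m/(400N)$. Since $B\le N$,

$$\lambda_k\gtrsim\min\{\lambda_{m+1},\tau_m/N\}=\widetilde\Omega\big(1/(NB^{a-1})\big).$$

Apply Theorem 2 with $\beta^2=\lambda_k^{(b-1)/a}$.

*Compute term.* For finite $L$, apply part 2 of Theorem 2 with $m=0$, $\lambda_k\eqsim1/L$ and $\beta^2=\lambda_k^{(b-1)/a}$.

*Data term.* This is the standard hypercube argument. Use the design of Theorem 2 with $m=0$, add standard Gaussian noise, and let

$$f^*(x)=\sum_{j\le k}\beta_jx[j]/\sqrt{\lambda_j},\qquad k=\lceil N^{1/b}\rceil,\qquad\beta_j=\pm c/\sqrt N.$$

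For a small constant $c\le1/2$, all these distributions lie in $\mathcal P(a,b)$. The laws of the data for neighboring sign patterns have Kullback–Leibler divergence $2c^2$, and hence total variation at most $1/2$. Averaged over signs, each coordinate therefore contributes at least $c^2/(2N)$ to the risk of any estimator. The total is of order $N^{(1-b)/b}$.

The largest of the three lower bounds is at least a third of their sum. ∎

## B Bias error

**Lemma 4 (One noiseless stage).** *Under the hypotheses of Theorem 1, condition on the stages before $s$, and let $u$ be any vector determined by them. Then*

$$\mathbb E\,\mathcal E(\theta^{(s)})\le(1+30\delta)\Big[\mathcal E(u)+\frac{\|w^{(s-1)}-u\|^2}{\gamma^{(s)}T}\Big].$$

The proof uses the following leave-one-out form of covariance replacement.

**Lemma 5 (Covariance replacement on a buffer).** *Suppose that (4) holds. Let $\widehat\Sigma_t=B^{-1}\sum_{j\in W_t}x_jx_j^\top$, and let $F_t$ be the event that $\Sigma-\widehat\Sigma_t\not\preceq\delta\Sigma_\mu$. Then $\mathbb P(F_t\mid x_i)\le\delta\mu$ almost surely, for every $i$.*

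Lemma 5 is proved in Appendix E.

*Proof of Lemma 4.* In this proof, $w_t$ denotes the noiseless run and $U$ denotes the bracket in the statement. Put

$$\ell_i(w)=\big(\langle w,x_i\rangle-f^*(x_i)\big)^2,\qquad\widehat{\mathcal E}_t=\frac1B\sum_{i\in W_t}\ell_i,\qquad e_t=\mathbb E\,\mathcal E(w_t),\qquad\hat e_t=\mathbb E\,\widehat{\mathcal E}_t(w_t).$$

These expectations are finite by (5). Summing (5) and using $\gamma^{(s)}\le\delta$ gives

$$(1-\delta)\sum_{t<T}\hat e_t\le TU. \tag{7}$$

If $B=K=1$, then $w_t$ is independent of the sample in $W_t$. Thus $e_t=\hat e_t$, and the lemma follows from (7) and convexity.

Otherwise, we claim that

$$(1-4\delta)e_t\le\hat e_t+\begin{cases}8\delta e_{t-KB}+3\delta\hat e_{t-KB},&t\ge KB,\\[2pt]8\delta\,\mathcal E(u)+3\delta\mu\|w_0-u\|^2,&t<KB.\end{cases} \tag{8}$$

Summing (8) and using (6) and (7),

$$(1-12\delta)\sum_{t<T}e_t\le(1+3\delta)\sum_{t<T}\hat e_t+8\delta TU\le(1+13\delta)TU.$$

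Since $\delta\le1/100$, we have $(1+13\delta)/(1-12\delta)\le1+30\delta$. Convexity of $\mathcal E$ gives the lemma.

**Proof of claim (8).** Let $v$ be a random vector independent of the samples in $W_t$. Write

$$\Delta=w_t-v,\qquad\rho(x)=\langle v,x\rangle-f^*(x),\qquad g=\mathbb E_x[\rho(x)x]-\frac1B\sum_{i\in W_t}\rho(x_i)x_i.$$

Expanding the square,

$$\mathcal E(w_t)-\widehat{\mathcal E}_t(w_t)=\big[\mathcal E(v)-\widehat{\mathcal E}_t(v)\big]+2\langle g,\Delta\rangle+\big\langle\Delta,(\Sigma-\widehat\Sigma_t)\Delta\big\rangle.$$

The first term has mean zero.

For the second term, $\rho$ is an $L^2$ limit of linear functions by Assumption 1C, and $\|x\|^2_{\Sigma_\mu^{-1}}$ is bounded. Hence (3) gives $\mathbb E_x[\rho(x)^2\|x\|^2_{\Sigma_\mu^{-1}}]\le R\,\mathcal E(v)$. By independence and (4), with $C_1\ge10^4$,

$$\mathbb E\|g\|^2_{\Sigma_\mu^{-1}}\le\frac RB\,\mathbb E\,\mathcal E(v)\le\delta^2\,\mathbb E\,\mathcal E(v).$$

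We combine this with $2\langle g,\Delta\rangle\le\delta^{-1}\|g\|^2_{\Sigma_\mu^{-1}}+\delta\|\Delta\|^2_{\Sigma_\mu}$.

The third term is at most $\delta\|\Delta\|^2_{\Sigma_\mu}+\mathbf 1_{F_t}\|\Delta\|^2$, because $\Sigma\preceq I$. Finally, $\|\Delta\|_\Sigma^2\le2\mathcal E(w_t)+2\mathcal E(v)$. Altogether,

$$(1-4\delta)e_t\le\hat e_t+5\delta\,\mathbb E\,\mathcal E(v)+\mathbb E\big[(2\delta\mu+\mathbf 1_{F_t})\|\Delta\|^2\big]. \tag{9}$$

*Case 1: $t\ge KB$.* Let $t'=t-KB$ and $v=w_{t'}$. This vector depends only on samples with index at most $\lfloor t/K\rfloor$, so it is independent of those in $W_t$. Applying (5) with comparator $v$ gives

$$\|\Delta\|^2\le\gamma^{(s)}\sum_{j=t'}^{t-1}\ell_{i_j}(v).$$

The indices $i_j$ in this sum are independent of $v$ and of the data, and $W_j\subseteq W_{t'}\cup W_t$. By (6), the average of the right side over these indices is at most $\mu^{-1}[\widehat{\mathcal E}_{t'}(v)+\widehat{\mathcal E}_t(v)]$.

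The event $F_t$ is independent of $v$ and the samples in $W_{t'}$, jointly. Lemma 5 therefore gives

$$\mathbb E[\mathbf 1_{F_t}\widehat{\mathcal E}_{t'}(v)]\le\delta\mu\,\hat e_{t'},\qquad\mathbb E[\mathbf 1_{F_t}\ell_i(v)]\le\delta\mu\,e_{t'}\quad(i\in W_t).$$

The last term of (9) is thus at most $3\delta(\hat e_{t'}+e_{t'})$, as required.

*Case 2: $t<KB$.* Let $v=u$. By (5), $\|\Delta\|^2\le\|w_0-u\|^2+\gamma^{(s)}\sum_{j<t}\ell_{i_j}(u)$. By Lemma 5 and (6), the last term of (9) is at most $3\delta\mu\|w_0-u\|^2+3\delta\,\mathcal E(u)$. ∎

## C Variance error

**Lemma 6 (Noise added by one stage).** *Under the hypotheses of Theorem 1,*

$$\mathbb E\|w^{(s)}-\theta^{(s)}\|^2\lesssim\sigma^2S^2\gamma^{(s)}K\,\mathcal D(\lambda).$$

*Proof.* Let $X$ have the features of stage $s$ as its rows, and let $\varepsilon_i=y_i-f^*(x_i)$. The difference between the noisy and noiseless runs is the run started at $0$ with labels $\varepsilon$. At a fixed time $t$ it equals $X^\top H\varepsilon$, where the $n\times n$ matrix $H$ depends only on the features and indices. Explicitly, if $r_j$ are the residuals of the run with label vector $z$, then

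$$(Hz)_i=\gamma^{(s)}\sum_{j<t:\,i_j=i}r_j.$$

Let $\bar\eta=\gamma^{(s)}\max_i\#\{j<T:i_j=i\}$. Summing (5) with $u=0$ gives

$$\|X^\top Hz\|^2+\frac{\gamma^{(s)}}2\sum_{j<t}r_j^2\le\bar\eta\|z\|^2.$$

By Cauchy–Schwarz, $\|Hz\|^2\le\bar\eta\gamma^{(s)}\sum_jr_j^2$. Hence $\|X^\top H\|^2\le\bar\eta$ and $\|H\|^2\le2\bar\eta^2$.

Put $\eta=\gamma^{(s)}K$ and $Z=\max\{1,\bar\eta/\eta\}$. For each unit eigenvector $v$ of $X^\top X$, with eigenvalue $\xi$,

$$\|H^\top Xv\|^2\le\min\{\bar\eta,2\bar\eta^2\xi\}\le4Z^2\eta\,\frac{\xi}{\xi+1/\eta}.$$

The noise variables are conditionally independent and centered, so

$$\mathbb E_\varepsilon\|X^\top H\varepsilon\|^2\le\sigma^2\|X^\top H\|_F^2\le4\sigma^2Z^2\eta\operatorname{tr}\big(X^\top X(X^\top X+\eta^{-1}I)^{-1}\big).$$

The trace is concave in $X^\top X$, so its mean is at most $\mathcal D(1/(\eta n))\le\mathcal D(\lambda)$.

The variable $Z$ is independent of $X$. The number $M_i$ of uses of sample $i$ is binomial with mean at most $K$, so $\mathbb Ee^{M_i/K}\le e^2$. A union bound gives $\mathbb P(Z>z)\le Ne^{2-z}$ for $z\ge1$, and thus $\mathbb EZ^2\lesssim S^2$. This proves the bound at each time $t$, and convexity extends it to the average. ∎

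## D Limits of replay

### D.1 Gradient steps on nearly orthogonal samples

**Lemma 7 (Bounded gain from repetition).** *Let $x_1,\dots,x_p$ be nonzero vectors. Suppose the Gram matrix $G$ of the vectors $x_i/\|x_i\|$ satisfies*

$$\|G-I\|\le\frac1{8(\log p+4)}.$$

*If a finite sequence of steps (1) on these samples, each applied to the result of the previous one, leads from $w$ to $w'$, then for every $u$,*

$$\|w'-u\|^2\le\|w-u\|^2+\frac{25}\nu\sum_{i=1}^p\frac{(y_i-\langle x_i,u\rangle)^2}{\|x_i\|^2}.$$

*Proof.* By translation we may take $u=0$. Replacing $(x_i,y_i,\gamma_i)$ by $(x_i/\|x_i\|,\,y_i/\|x_i\|,\,\gamma_i\|x_i\|^2)$ does not change any step. We may therefore assume $\|x_i\|=1$, and then all stepsizes are at most $2$.

Let $X$ have rows $x_i$, and let $\Gamma_t$ be the diagonal matrix of stepsizes at step $t$. Put

$$r_t=y-Xw_t,\qquad\alpha_t=\sum_{j<t}\Gamma_jr_j,\qquad Q_t=\sum_{j<t}r_j^\top\Gamma_jr_j.$$

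Then $w_t=w_0+X^\top\alpha_t$. Since $\|X^\top\Gamma_t^{1/2}\|^2\le2-\nu$,

$$\|w_{t+1}\|^2-\|w_t\|^2=2(y-r_t)^\top\Gamma_tr_t+\|X^\top\Gamma_tr_t\|^2\le2y^\top\Gamma_tr_t-\nu\,r_t^\top\Gamma_tr_t. \tag{10}$$

Discard the steps with $r_t^\top\Gamma_tr_t=0$, which do not move the iterate. If none remain, the lemma is trivial. Otherwise define the finite number

$$\Lambda=\max_{s<t}\frac{\|\alpha_t-\alpha_s\|}{\sqrt{Q_t-Q_s}}.$$

It suffices to show that $\Lambda\le5$. Indeed, summing (10) then gives $\|w_t\|^2-\|w_0\|^2\le10\|y\|\sqrt{Q_t}-\nu Q_t\le25\|y\|^2/\nu$.

Restrict the run to an interval attaining $\Lambda$, and renumber its times $0,\dots,T$, so that $\alpha_0=0$ and $Q_0=0$. Write $Q=Q_T$, $J=G-I$ and

$$\omega_i=\max_{t\le T}\big|(J\alpha_t)[i]\big|,\qquad Q^{(i)}=\sum_{t<T}\Gamma_t[i,i]\,r_t[i]^2.$$

We claim that

$$|\alpha_T[i]|\le2\omega_i+2\sqrt{2Q^{(i)}}\quad\text{for every }i, \tag{11}$$

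$$\|\omega\|\le\|J\|(\log p+4)(\Lambda+2)\sqrt Q. \tag{12}$$

Since $\sum_iQ^{(i)}=Q$, the two claims give $\Lambda\le2\sqrt2+(\Lambda+2)/4$. Hence $\Lambda\le5$.

**Proof of claim (11).** We have $r_t=r_0-\alpha_t-J\alpha_t$. By symmetry, suppose $A=\alpha_T[i]>0$.

Let $t_*$ be the first time with $\alpha_{t_*+1}[i]\ge A$. This step increases coordinate $i$, so $r_{t_*}[i]>0$. Its increment is at most $\sqrt{2Q^{(i)}}$, because the stepsize is at most $2$. It follows that

$$r_0[i]\ge\alpha_{t_*}[i]-\omega_i\ge A-\sqrt{2Q^{(i)}}-\omega_i.$$

Set $A'=A-\sqrt{2Q^{(i)}}-2\omega_i$. If $A'\le0$, the claim holds. Otherwise, note that $r_t[i]\ge A'-\alpha_t[i]$ for every $t$.

Each level $z\in(0,A')$ lies in $[\alpha_t[i],\alpha_{t+1}[i])$ for some $t$, and at that time $r_t[i]\ge A'-z$. Step $t$ contributes $r_t[i](\alpha_{t+1}[i]-\alpha_t[i])\ge0$ to $Q^{(i)}$. Therefore

$$Q^{(i)}\ge\int_0^{A'}(A'-z)\,dz=\frac{(A')^2}2,$$

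which is (11).

**Proof of claim (12).** Define a continuous path on $[0,Q]$ by $\alpha(Q_t)=\alpha_t$ and linear interpolation. Since $\|\Gamma_tr_t\|^2\le2r_t^\top\Gamma_tr_t$, a segment of duration $q$ within a single step has displacement at most $\sqrt{2q}$. Any interval consists of consecutive whole steps and at most two such segments. Thus

$$\|\alpha(q')-\alpha(q)\|\le(\Lambda+2)\sqrt{|q'-q|}.$$

Let $\Delta_{l,1},\dots,\Delta_{l,2^l}$ be the increments of the path over the dyadic intervals of length $2^{-l}Q$. By binary expansion and continuity, each $\alpha(q)$ is a sum of at most one increment from each level $l\ge1$. Hence

$$\omega_i\le\sum_{l\ge1}\max_h\big|(J\Delta_{l,h})[i]\big|.$$

Every increment satisfies $\|J\Delta_{l,h}\|^2\le\|J\|^2(\Lambda+2)^22^{-l}Q$. We can bound the maximum over $h$ by a sum, or bound each coordinate by the whole norm. Taking the better of the two,

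$$\sum_{i=1}^p\max_h\,(J\Delta_{l,h})[i]^2\le\|J\|^2(\Lambda+2)^2Q\min\{1,p2^{-l}\}.$$

Claim (12) follows from the triangle inequality and $\sum_{l\ge1}\min\{1,\sqrt{p2^{-l}}\}\le\log p+4$. ∎

### D.2 Proof of Theorem 2

**The distribution.** Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs. An independent fair coin selects either the head $\{j\le m\}$ or the tail $\{j>m\}$. Set $x[j]=\sqrt{2\lambda_j}\,\zeta_j$ on the selected set and $x[j]=0$ elsewhere, and let $y=f^*(x)$.

Then $\|x\|\le1$ and $\Sigma=\operatorname{diag}(\lambda_j)$. A Rademacher sum has fourth moment at most three times its squared variance. Hence $\mathbb E\langle v,x\rangle^4\le6\|v\|_\Sigma^4$, which gives $\mathcal R\le6\mathcal D$. Every tail sample has $\|x\|^2=2\tau_m$ and $y^2=2\beta^2$.

**Two reductions.** Let $\Pi$ be the projection onto the tail coordinates. Head and tail samples are orthogonal, so each step (1) acts on $\Pi w$ as a step of the same form that uses only tail samples.

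Next, fix the realized stepsizes of a run. Each step is then an affine map. By induction, every iterate is a convex combination of points obtained by applying a subsequence of these maps, in order, to $0$. The same is true of the output. Each subsequence respects the budget, so it suffices to bound the convex function $\|\Pi w-u\|^2$ for runs without averaging.

**Proof of part 1.** By Lemma 10, with probability at least $1-1/N$, every set of at most $2B$ tail samples satisfies the hypothesis of Lemma 7.

Divide the stream into at most $2N/B$ consecutive groups of at most $B$ arrivals. The steps associated with a group use at most $2B$ distinct samples, namely the stored ones and the new ones. Applying Lemma 7 to each group gives, for every $u$ supported on the tail,

$$\|\Pi w-u\|^2\le\|u\|^2+\frac{50N}{\nu\tau_m}\max_{\text{tail samples }i}\big(y_i-\langle x_i,u\rangle\big)^2. \tag{13}$$

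Taking $u=0$, we obtain $\lambda_kw[k]^2\le100N\lambda_k\beta^2/(\nu\tau_m)\le\beta^2/4$. Therefore

$$\mathcal E(w)\ge\big(\beta-\sqrt{\lambda_k}\,w[k]\big)^2\ge\beta^2/4.$$

**Proof of part 2.** Inequality (10) does not use near orthogonality, and its right side is at most $y^\top\Gamma_ty/\nu$. Each nonzero stepsize on a tail sample therefore adds at most $2y_i^2/(\nu\|x_i\|^2)=2\beta^2/(\nu\tau_m)$ to $\|\Pi w\|^2$. Thus $\lambda_kw[k]^2\le2L\lambda_k\beta^2/(\nu\tau_m)\le\beta^2/4$, and we conclude as in part 1. ∎

### D.3 The lower bound for a power-law target

The memory term does not depend on concentrating the target in one direction.

**Proposition 8.** *Let $1<b<a+1$. Use the design from the memory term in Appendix A.3, with noiseless labels $y=\sum_jj^{-b/2}x[j]/\sqrt{\lambda_j}$. With probability at least $1-2/N$, every replay algorithm with budget $(N,B,\infty)$ has excess risk $\widetilde\Omega((NB^{a-1})^{(1-b)/a})$.*

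*Proof.* Let $k=\max\{m,\lceil(N\log N/\tau_m)^{1/a}\rceil\}$, so that $k^a=\widetilde O(NB^{a-1})$. Let $u[j]=j^{-b/2}/\sqrt{\lambda_j}$ for $m<j\le k$, and $u[j]=0$ otherwise. Then $\|u\|^2\lesssim k^{a+1-b}$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, the maximum in (13) is $O(k^{1-b}\log N)$. Hence $\|\Pi w\|^2\lesssim k^{a+1-b}$. For any integer $M\ge1$,

$$\sum_{j>Mk}\lambda_jw[j]^2\lesssim M^{-a}k^{1-b},\qquad\text{whereas}\qquad\sum_{j>Mk}j^{-b}\gtrsim M^{1-b}k^{1-b}.$$

Since $a>b-1$, a large constant $M$ makes the first sum at most a quarter of the second. The triangle inequality gives $\mathcal E(w)\gtrsim k^{1-b}$. ∎

## E Auxiliary lemmas

**Lemma 9 (Intrinsic matrix Bernstein inequality; Theorem 7.7.1 in Tropp, 2015).** *Let $Y_j$ be finitely many independent, centered, symmetric random matrices with $Y_j\preceq I$. Suppose $\sum_j\mathbb EY_j^2\preceq V$, and put $v=\|V\|$. For $z\ge\sqrt v+1/3$,*

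$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jY_j\Big)\ge z\Big)\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{z^2/2}{v+z/3}\Big).$$

*Proof of Lemma 5.* It suffices to consider $i\in W_t$, since $F_t$ is independent of the other samples. Put

$$\bar\Sigma=\Sigma\Sigma_\mu^{-1},\qquad\xi_j=\Sigma_\mu^{-1/2}x_j,\qquad Y_j=\bar\Sigma-\xi_j\xi_j^\top.$$

Then $\mathbb EY_j=0$ and $Y_j\preceq I$, and (3) gives $\mathbb EY_j^2\preceq R\bar\Sigma$. Since $\delta B\ge2$, the event $F_t$ implies

$$\lambda_{\max}\Big(\sum_{j\in W_t\setminus\{i\}}Y_j\Big)>\frac{\delta B}2.$$

The latter event is independent of $x_i$.

Take $V=BR(\bar\Sigma+ee^\top)$ for any unit vector $e$. Then $BR\le v\le2BR$ and $\operatorname{tr}V/v\le\mathcal D(\mu)+1\le2R$. By (4), $\delta^2B/R\ge10^{-4}C_1S$. For large $C_1$, Lemma 9 therefore applies with $z=\delta B/2$ and bounds the probability by

$$8R\exp\big(-\delta^2B/(18R)\big).$$

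In infinite dimension, apply Lemma 9 to the compressions onto increasing finite-dimensional subspaces that contain $e$ and have dense union. These satisfy the same bounds, and their largest eigenvalues increase to the top of the spectrum.

Finally, $R\le B\le N$ and $1/\mu\le KN\le2^S$, so $8R/(\delta\mu)\le800S\,4^S$. The probability is thus at most $\delta\mu$ when $C_1$ is a sufficiently large absolute constant. ∎

**Lemma 10 (Uniform near orthogonality).** *In the setting of part 1 of Theorem 2, with probability at least $1-1/N$, the normalized Gram matrix $G$ of every set of at most $2B$ tail samples satisfies*

$$\|G-I\|\le\epsilon:=\frac1{8(\log(2B)+4)}.$$

*Proof.* Generate the tail signs of all $N$ samples regardless of their coins. Since principal submatrices inherit the bound, it suffices to treat sets of size $p=\min\{2B,N\}$.

Fix such a set, and let $\boldsymbol\zeta_j\in\{\pm1\}^p$ collect its signs in coordinate $j$. For a unit vector $z\in\mathbb R^p$,

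$$z^\top(G-I)z=\sum_{j>m}\frac{\lambda_j}{\tau_m}\big(\langle z,\boldsymbol\zeta_j\rangle^2-1\big).$$

The variables in parentheses are independent and centered, with subexponential norm bounded by an absolute constant. Both the largest weight and the sum of squared weights are at most $1/\varrho$, where $\varrho=\tau_m/\lambda_{m+1}$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) gives

$$\mathbb P\big(|z^\top(G-I)z|>\epsilon/2\big)\le2e^{-c\epsilon^2\varrho}$$

for an absolute constant $c>0$.

The unit sphere has a $1/4$-net of size at most $9^p$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound over the net and over the at most $N^p$ sets gives failure probability at most $2(9N)^{2B}e^{-c\epsilon^2\varrho}$. This is at most $1/N$ when $\varrho\ge C_3B\log^3N$ and $C_3$ is large enough. ∎
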